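\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\diag}{diag}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bK{\mathbf{K}}\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}
\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}\def\bb{\mathbf{b}}\def\bff{\mathbf{f}}\def\bh{\mathbf{h}}
\def\bw{\mathbf{w}}\def\by{\mathbf{y}}\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}\def\bgamma{\boldsymbol{\gamma}}
\def\bdelta{\boldsymbol{\delta}}\def\bepsilon{\boldsymbol{\epsilon}}
\def\bkappa{\boldsymbol{\kappa}}\def\bmu{\boldsymbol{\mu}}
\def\bGamma{\boldsymbol{\Gamma}}\def\bDelta{\boldsymbol{\Delta}}
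\def\bLambda{\boldsymbol{\Lambda}}\def\bSigma{\boldsymbol{\Sigma}}
\def\SZZ{\bSigma_{\bZ^0\bZ^0}}\def\SWF{\bSigma_{\bW\bF^0}}
\def\SZe{\bSigma_{\bZ^0\bepsilon}}
\newcommand{\CD}{\stackrel{d}{\longrightarrow}}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\title{\textbf{A Short Proof of the Bias Formula for\\ Factor-Augmented Regressions with Weak Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Jiang, Uematsu and Yamagata (2025), which gives the asymptotic bias of a regression on principal components when the signal eigenvalues grow at different rates. We show that the principal components equal, up to rotation, the factors one would estimate by least squares if the loadings were known. The remainder tends to zero as a whole matrix, without normalization. The bias is then the usual errors-in-variables bias plus a shift of the target. We use the original rate conditions and only part of the original assumptions, and we import no result from the theory of factor models. The biases for two other rotations follow in a few more lines.
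\end{abstract}
\textbf{Keywords.} Principal components, Asymptotic bias, Errors in variables, Rotation matrix, Weak factors.

\section{Introduction}

A standard way to forecast with many predictors is to summarize them by a few principal components (PCs) and add these to a regression. The underlying model is
\begin{align}\label{model}
y_{t+h}=\bgamma^{*\prime}\bff_t^*+\bbeta'\bw_t+\epsilon_{t+h},\qquad
x_{t,i}=\bb_i^{*\prime}\bff_t^*+e_{t,i},
\end{align}
for $t=1,\dots,T$ and $i=1,\dots,N$, with $r$ latent factors $\bff_t^*$ and $p$ observed regressors $\bw_t$. The PCs of $(x_{t,i})$ recover the factors only up to rotation and with error, and this error can bias the least squares (LS) estimator.

For strong factors, whose signal eigenvalues are all of order $N$, \citet{SW02} prove that the forecast is consistent, and \citet{BN06} obtain a centered normal limit for the LS estimator when $\sqrt T/N\to0$. \citet{LN11} and \citet{GP14} derive the bias that arises when $\sqrt T/N$ has a positive limit. \citet{JUY25}, henceforth JUY, treat weak factors, whose $k$th signal eigenvalue is of order $N^{\alpha_k}$. Their main result, Theorem 1, gives the bias relative to the conventional rotation $\hat\bH$. They also study a second data-dependent rotation $\hat\bH_q$ and a population rotation $\bH$.

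JUY prove their Theorem 1 by expanding the factor estimation error and multiplying it in turn by the regression error, the estimated factors and the observed regressors. This gives fifteen terms, which are handled one by one (their Lemmas A.2(i) and A.3), with separate cases for equal and unequal exponents. The calculation rests on six convergence rates (their Lemma A.1) and further facts on eigenvalues and rotations, whose proofs are in \citet{JUY23}.

We avoid this expansion by comparing the PC estimator $\hat\bF$ with a different object. Let $\bar\bF$ be the infeasible factor estimator obtained by regressing the predictors on the true loadings, period by period. Pythagoras' theorem splits the Gram matrix of the predictors into a part spanned by $\bar\bF$ and a pure noise part, with no cross terms. From this we obtain
\begin{align}\label{key}
\|\hat\bF-\bar\bF\bK\|\CP0\qquad\text{for an $r\times r$ matrix }\bK\CP\bI_r .
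\end{align}
The norm in \eqref{key} is not divided by $\sqrt T$, so the remainder drops out of every cross product in the regression at once. What is left is a regression with measurement error, and the limit of one $r\times r$ matrix. The only outside result we use, apart from the elementary rules of stochastic convergence, is Weyl's inequality.

Several ingredients are known. That PCs behave to first order like a regression on the true loadings goes back to \citet{Bai03}, and \citet{AGGR19} give a higher-order expansion of this type for strong factors. \citet{BN23} simplify PC theory by working with the spectral norm of the errors, as we do. The matrix $\bK$ is their rotation $H_{NT,4}$ in normalized coordinates, and JUY use it under the name $\tilde\bH_b$. The orthogonal split of the Gram matrix is used in singular subspace perturbation theory; see, for example, \citet{ZC23}. Our contribution is to show that this split gives \eqref{key} directly under the rate conditions of JUY, and that the bias formula needs no finer information about $\hat\bF$.

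The limit theorems themselves are not new. In particular, \citet[Theorem 1 and Remark 4]{JY26} report an explicit bias for the rotation $\bH$, which they attribute to a 2026 manuscript of Jiang et al., apparently a revision of JUY. We have not seen that manuscript. Our comparisons and theorem numbers refer to the version of JUY posted in September 2025.

Section \ref{sec:pre} sets out the model and the assumptions, Section \ref{sec:bias} states the results, and Section \ref{sec:con} concludes. Appendix \ref{app} contains the complete proofs.

\medskip
\noindent\textbf{Notations}: $\|\cdot\|$ is the spectral norm. For a vector or matrix $\bA$ of any size, $\bA=O_p(a)$ means $\|\bA\|=O_p(a)$, and likewise for $o_p$; these symbols are never meant row by row. Limits are taken as $N,T\to\infty$ with $r$, $p$ and $\bgamma^*$ fixed. Identities involving the inverse of a random matrix are asserted on an event whose probability tends to one.

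\section{Preliminaries}\label{sec:pre}

\subsection{Factor-augmented regression}

Stacking \eqref{model} over $t$ and $i$ gives
\begin{align*}
\by=\bF^*\bgamma^*+\bW\bbeta+\bepsilon,\qquad \bX=\bF^*\bB^{*\prime}+\bE,
\end{align*}
where $\bX$ is $T\times N$, and $\bF^*$ and $\bB^*$ have rank $r$. Let $\bLambda=\diag(\lambda_1,\dots,\lambda_r)$ and $\hat\bLambda=\diag(\hat\lambda_1,\dots,\hat\lambda_r)$ hold, in decreasing order, the $r$ largest eigenvalues of $T^{-1}\bF^*\bB^{*\prime}\bB^*\bF^{*\prime}$ and of $T^{-1}\bX\bX'$. The PC estimator is a $T\times r$ matrix $\hat\bF$ with
\begin{align}\label{pc}
T^{-1}\bX\bX'\hat\bF=\hat\bF\hat\bLambda,\qquad T^{-1}\hat\bF'\hat\bF=\bI_r .
\end{align}
The LS estimator is $\hat\bdelta=(\hat\bZ'\hat\bZ)^{-1}\hat\bZ'\by$, where $\hat\bZ=(\hat\bF,\bW)$.

\subsection{Rotation matrices}

Each invertible $r\times r$ matrix $\bR$ defines a target $\bdelta_{\bR}=((\bR^{-1}\bgamma^*)',\bbeta')'$ for $\hat\bdelta$. The singular value decomposition of $\bF^*\bB^{*\prime}$ provides the population rotation $\bH$ of \citet{JUY23}, for which $\bF^0=\bF^*\bH$ and $\bB^0=\bB^*(\bH')^{-1}$ satisfy
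\begin{align*}
T^{-1}\bF^{0\prime}\bF^0=\bI_r,\qquad \bB^{0\prime}\bB^0=\bLambda .
\end{align*}
Put $\bgamma^0=\bH^{-1}\bgamma^*$, $\bdelta^0=\bdelta_{\bH}$ and $\bZ^0=(\bF^0,\bW)$. We sign the columns of $\hat\bF$ so that $\bF^{0\prime}\hat\bF$ has a nonnegative diagonal. This convention is explicit in \citet{JUY23} and implicit in Lemma A.1(vi) of JUY.

The two data-dependent rotations, and their expressions in the normalized coordinates, are
\begin{align*}
\hat\bH&=\bB^{*\prime}\bB^*(T^{-1}\bF^{*\prime}\hat\bF)\hat\bLambda^{-1}=\bH\tilde\bH,
&\tilde\bH&=\bLambda(T^{-1}\bF^{0\prime}\hat\bF)\hat\bLambda^{-1},\\
\hat\bH_q&=(T^{-1}\hat\bF'\bF^*)^{-1}=\bH\tilde\bH_q,
&\tilde\bH_q&=(T^{-1}\hat\bF'\bF^0)^{-1}.
\end{align*}

\subsection{Assumptions}

For constants $1\ge\alpha_1\ge\dots\ge\alpha_r>0$, let $\bN=\diag(N^{\alpha_1},\dots,N^{\alpha_r})$ and $\bU=\bE\bB^0\bN^{-1/2}$.

\begin{ass}[Signal strength]\label{a1}
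$\bN^{-1}\bLambda\CP\bD=\diag(d_1,\dots,d_r)$, where every $d_k$ is positive, and $d_j\ne d_k$ whenever $j\neq k$ and $\alpha_j=\alpha_k$. The matrix $\bD$ may be random.
\end{ass}

\begin{ass}[Idiosyncratic errors]\label{a2}
(i) $\|\bE\|^2=O_p(N+T)$; (ii) $\bE'\bF^0=O_p(\sqrt{NT})$; (iii) $\bU'(\bZ^0,\bepsilon)=O_p(\sqrt T)$; (iv) $T^{-1}\bU'\bU\CP\bGamma$.
\end{ass}

\begin{ass}[Regression]\label{a3}
(i) $\bepsilon=O_p(\sqrt T)$; (ii) $\bH\CP\bH_0$, a fixed invertible matrix; (iii) $T^{-1/2}\bZ^{0\prime}\bepsilon\CD N(\bzero,\SZe)$ and $T^{-1}\bZ^{0\prime}\bZ^0\CP\SZZ$, a fixed positive definite matrix.
\end{ass}

These conditions follow from Assumptions 1--6 of JUY. Their Assumption 3 sets $\bLambda=\bD\bN$, where $\bD$ is the matrix in their limit distribution, and requires distinct $\lambda_k$. This gives our Assumption \ref{a1}. Our Assumptions \ref{a2}(i), \ref{a2}(iv) and \ref{a3}(ii)--(iii) are contained in their 2(iv), 4(v) and 6(ii)--(iii). Their 4(iii) summed over $i$, 4(iv), 5, and 6(i) summed over $t$ bound the second moments of
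\begin{align*}
(NT)^{-1/2}\|\bE'\bF^0\|,\qquad T^{-1/2}\|\bU'\bZ^0\|,\qquad T^{-1/2}\|\bU'\bepsilon\|,\qquad T^{-1/2}\|\bepsilon\|,
\end{align*}
respectively, so Markov's inequality gives the rest.

\section{Bias Analysis}\label{sec:bias}

Let $\bJ_1=\lim N^{-\alpha_1}\bN$ and $\bJ_r=\lim N^{\alpha_r}\bN^{-1}$. These diagonal matrices of zeros and ones select the strongest and the weakest factors. Let $\SWF$ be the lower left $p\times r$ block of $\SZZ$, and define
\begin{align*}
\bG=\bJ_1\bGamma\bD^{-2}\bJ_r,\qquad
\bar\bG=\bJ_r\bD^{-1}\bGamma\bD^{-1}\bJ_r,\qquad
\bSigma_{\bdelta}=\SZZ^{-1}\SZe\SZZ^{-1}.
\end{align*}
We prove each limit $\sqrt T(\hat\bdelta-\bdelta_{\bR})\CD N(\bmu,\bSigma_{\bdelta})$ below in the stronger form
\begin{align}\label{strong}
\sqrt T(\hat\bdelta-\bdelta_{\bR})=\bmu+\SZZ^{-1}T^{-1/2}\bZ^{0\prime}\bepsilon+o_p(1).
\end{align}
When $\bD$, and hence $\bmu$, is random, \eqref{strong} is how the limit should be read.

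\subsection{Bias analysis with $\hat\bH$}

The main result is Theorem 1 of JUY.

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\alpha_r>1/2$, $N^{1-\alpha_r}/\sqrt T\to0$ and $\sqrt TN^{(\alpha_1-3\alpha_r)/2}\to c_1\in[0,\infty)$. Put $\nu=1$ if $\alpha_1=\alpha_r$ and $\nu=0$ otherwise. Then
\begin{align*}
\sqrt T(\hat\bdelta-\bdelta_{\hat\bH})\CD N(-c_1\bkappa_{\bdelta^*},\bSigma_{\bdelta}),\qquad
\bkappa_{\bdelta^*}=\SZZ^{-1}\binom{\bG+\nu\bD^{-1}\bGamma\bD^{-1}}{\SWF\bG}\bH_0^{-1}\bgamma^* .
\end{align*}
\end{thm}

JUY define $c_1\bG$ as the limit of $\sqrt T\bN^{1/2}\bGamma\bD^{-2}\bN^{-3/2}$. The $(j,k)$ entry of this matrix is $\sqrt TN^{(\alpha_j-3\alpha_k)/2}\Gamma_{jk}/d_k^2$, so the two definitions agree; this is their Corollary 1.

The proof explains the two parts of the bias. The term in $\bD^{-1}\bGamma\bD^{-1}$ is the attenuation caused by the measurement error $\bar\bF-\bF^0$, and it would be present even with known loadings. The two terms in $\bG$ together are the shift of the target when the rotation $\bH\bK$ is replaced by $\hat\bH$.

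\subsection{Bias analysis with $\hat\bH_q$}

The other two rotations need only
\begin{align}\label{rate}
\alpha_r>1/2,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \sqrt TN^{-\alpha_r}\to c_2\in[0,\infty).
\end{align}
The conditions of Theorem \ref{t1} imply \eqref{rate} with $c_2=\nu c_1$, because $N^{-(\alpha_1-\alpha_r)/2}\to\nu$.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{rate},
\begin{align*}
\sqrt T(\hat\bdelta-\bdelta_{\hat\bH_q})\CD N(c_2\bar\bkappa_{\bdelta^*},\bSigma_{\bdelta}),\qquad
\bar\bkappa_{\bdelta^*}=\SZZ^{-1}\binom{\bzero}{\SWF\bar\bG}\bH_0^{-1}\bgamma^* .
\end{align*}
\end{thm}

This is Theorem 2 of JUY. Their Theorem 5 is its application to the model in which $\bW$ has been projected out of $\bX$, where $\SWF=\bzero$ and the bias vanishes.

\subsection{Bias analysis with $\bH$}

Define the $r\times r$ matrix $\bC$ by $C_{kk}=-\bar G_{kk}/2$ and, for $j\ne k$, by $C_{jk}=\bar G_{jk}d_j/(d_k-d_j)$ if $\alpha_j=\alpha_k$ and $C_{jk}=0$ otherwise.

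\begin{thm}\label{t3}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{rate}, $\sqrt T(\bdelta_{\hat\bH_q}-\bdelta^0)\CP c_2\bar\bh_{\bgamma^*}$ and
\begin{align*}
\sqrt T(\hat\bdelta-\bdelta^0)\CD N(c_2\bar\bh_{\bgamma^*}+c_2\bar\bkappa_{\bdelta^*},\bSigma_{\bdelta}),\qquad
\bar\bh_{\bgamma^*}=\binom{\bC'}{\bzero}\bH_0^{-1}\bgamma^* .
\end{align*}
\end{thm}

This contains Theorem 3 of JUY, where the convergence of $\sqrt T(\bdelta_{\hat\bH_q}-\bdelta^0)$ is an extra hypothesis. The existence of the limit and its dependence on the eigenvalue gaps are reported in \citet{JY26}.

We do not reprove the jackknife result, Theorem 4 of JUY. Its constants depend on the signal in each half of the panel, which the assumptions do not specify. For example, take $r=1$, $w_t=1$, $\gamma^*=1$, $b_i^*=N^{(\alpha-1)/2}$ with $1/2<\alpha<1$, and $T=\lfloor N^{2\alpha}\rfloor$. Let the $f_t^*$ be symmetric random signs and the errors standard normal, all independent. Then $\bH=1$, $\SWF=0$ and $c_2\bar\bG=\lim\sqrt T/\lambda_1$, which is $1$ for the full panel and $2$ for each half. By Theorem \ref{t3} the factor coefficient has asymptotic bias $-1/2$ and $-1$, respectively. By \eqref{strong} its jackknife bias is $2(-1/2)-(-1)=0$, whereas the formula of JUY gives $-(2-2^\alpha)/2$.

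\section{Conclusion}\label{sec:con}

We have derived the bias formula of JUY from the single approximation \eqref{key}. At the scale $T^{-1/2}$, a regression on PCs is a regression on the factors estimated with known loadings, written in rotated coordinates. The largest exponent $\alpha_1$ plays no role in this fact. It enters only when the target is moved to the conventional rotation $\hat\bH$, which is why that rotation needs a stronger rate condition than the other two.

\appendix
\numberwithin{equation}{section}
\section{Proofs of results in Section \ref{sec:bias}}\label{app}

Assumptions \ref{a1}--\ref{a3} and \eqref{rate} are in force throughout. Write $\bF,\bB,\bZ$ for $\bF^0,\bB^0,\bZ^0$, and put $n=N^{\alpha_r}$. Regressing the rows of $\bX$ on the true loadings gives
\begin{align*}
\bar\bF=\bX\bB\bLambda^{-1}=\bF+\bV,\qquad \bV=\bE\bB\bLambda^{-1}=\bU\bN^{1/2}\bLambda^{-1}.
\end{align*}
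Since $\sqrt n\,\bN^{1/2}\bLambda^{-1}\CP\bD^{-1}\bJ_r$ and $\sqrt T/n\to c_2$, Assumption \ref{a2}(iii)--(iv) yields
\begin{align}\label{V}
\bV=o_p(\sqrt T),\qquad T^{-1/2}\bV'(\bZ,\bepsilon)\CP\bzero,\qquad T^{-1/2}\bV'\bV\CP c_2\bar\bG .
\end{align}
Assumption \ref{a2}(i)--(ii) and \eqref{rate} yield
\begin{align}\label{E}
\frac{\|\bE\|^2}{Tn}=O_p\Big(\frac{N}{Tn}+\frac1n\Big)=O_p(T^{-1/2}),\qquad
\frac{\|\bE\|\,\|\bE'\bF\|}{Tn}=O_p\Big(\frac{N}{\sqrt Tn}+\frac{\sqrt N}{n}\Big)=o_p(1).
\end{align}

\begin{lem}\label{l1}
Let $\bK=\bLambda(T^{-1}\bar\bF'\hat\bF)\hat\bLambda^{-1}$. Then
\begin{align*}
\text{(i) }\ \hat\lambda_k/\lambda_k\CP1\ \text{ for each }k;\qquad
\text{(ii) }\ \hat\bF=\bar\bF\bK+o_p(1);\qquad
\text{(iii) }\ \bK\CP\bI_r .
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma \ref{l1}]
(i) Weyl's inequality says that adding $\bA$ to a matrix moves each ordered singular value by at most $\|\bA\|$ \citep[Section 7.3]{HJ13}. Hence $|\hat\lambda_k^{1/2}-\lambda_k^{1/2}|\le\|\bE\|/\sqrt T$, which is $o_p(\lambda_r^{1/2})$ by \eqref{E}. In particular, $1/\hat\lambda_r=O_p(1/n)$.

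(ii) The orthogonal projection $\bM=\bI_N-\bB\bLambda^{-1}\bB'$ satisfies $\bX\bM=\bE\bM$. Therefore
\begin{align*}
\bX\bX'=\bX(\bI_N-\bM)\bX'+\bX\bM\bX'=\bar\bF\bLambda\bar\bF'+\bE\bM\bE',
\end{align*}
and the eigenvector equation \eqref{pc} becomes
\begin{align*}
\hat\bF=\bar\bF\bK+\bDelta,\qquad \bDelta=T^{-1}\bE\bM\bE'\hat\bF\hat\bLambda^{-1}.
\end{align*}
As $\|\hat\bF\|=\sqrt T$, the first bound in \eqref{E} gives $\bDelta=O_p(1)$. Thus $T^{-1/2}\bar\bF\bK=O_p(1)$. Since $T^{-1}\bar\bF'\bar\bF\CP\bI_r$ by \eqref{V}, it follows that $\bK=O_p(1)$, and so
\begin{align}\label{crude}
\hat\bF-\bF\bK=\bV\bK+\bDelta=o_p(\sqrt T).
\end{align}
Inserting this in the definition of $\bDelta$ and using both bounds in \eqref{E}, we get
\begin{align*}
\|\bDelta\|\le\frac{\|\bE\|\,\|\bE'\bF\|}{T\hat\lambda_r}\,\|\bK\|+\frac{\|\bE\|^2}{T\hat\lambda_r}\,\|\hat\bF-\bF\bK\|=o_p(1).
\end{align*}

(iii) By \eqref{crude} and $\bar\bF=\bF+o_p(\sqrt T)$,
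\begin{align}\label{two}
\bI_r=T^{-1}\hat\bF'\hat\bF=\bK'\bK+o_p(1),\qquad
\bLambda^{-1}\bK\hat\bLambda=T^{-1}\bar\bF'\hat\bF=\bK+o_p(1).
\end{align}
The second relation says $(\hat\lambda_k/\lambda_j-1)K_{jk}\CP0$. For $j\ne k$, the ratio $\hat\lambda_k/\lambda_j$ tends in probability to $0$, $\infty$ or $d_k/d_j\ne1$, so $K_{jk}\CP0$. The first relation now gives $K_{kk}^2\CP1$. Finally, $\bK=T^{-1}\bF'\hat\bF+o_p(1)$ by \eqref{crude}, so the sign convention forces $K_{kk}\CP1$.
\end{proof}

\begin{lem}\label{l2}
Let $\bR=\bH\tilde\bR$, where $\sqrt T(\bK-\tilde\bR)\CP\bL$. Then \eqref{strong} holds with
\begin{align*}
\bmu=-\SZZ^{-1}\binom{\bL+c_2\bar\bG}{\SWF\bL}\bH_0^{-1}\bgamma^* .
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma \ref{l2}]
Lemma \ref{l1} gives $\bF=\hat\bF\bK^{-1}-\bV+o_p(1)$, and $\bgamma^0\CP\bH_0^{-1}\bgamma^*$. The regression therefore takes the errors-in-variables form
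\begin{align*}
\by=\hat\bZ\bdelta_{\bH\bK}+\bepsilon-\bV\bgamma^0+o_p(1).
\end{align*}
By Lemma \ref{l1}, \eqref{V} and Assumption \ref{a3}, we have $\hat\bZ=\bZ+o_p(\sqrt T)$, $T^{-1/2}\bW'\bV\CP\bzero$ and
\begin{align}\label{cross}
T^{-1/2}\hat\bF'(\bepsilon,\bV)=T^{-1/2}\bK'(\bF+\bV)'(\bepsilon,\bV)+o_p(1)
=(T^{-1/2}\bF'\bepsilon,\ c_2\bar\bG)+o_p(1).
\end{align}
Hence $T^{-1}\hat\bZ'\hat\bZ\CP\SZZ$ and
\begin{align*}
\sqrt T(\hat\bdelta-\bdelta_{\bH\bK})=\SZZ^{-1}\left\{T^{-1/2}\bZ'\bepsilon-\binom{c_2\bar\bG}{\bzero}\bH_0^{-1}\bgamma^*\right\}+o_p(1).
\end{align*}
It remains to add the shift of the target. Since $\bK^{-1}-\tilde\bR^{-1}=-\bK^{-1}(\bK-\tilde\bR)\tilde\bR^{-1}$ and both $\bK$ and $\tilde\bR$ tend to $\bI_r$, this shift is
\begin{align*}
\sqrt T(\bdelta_{\bH\bK}-\bdelta_{\bR})\CP-\binom{\bL}{\bzero}\bH_0^{-1}\bgamma^*
=-\SZZ^{-1}\binom{\bL}{\SWF\bL}\bH_0^{-1}\bgamma^* .
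\end{align*}
The equality holds because the first block column of $\SZZ$ consists of $\bI_r$ and $\SWF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The definitions of $\bK$ and $\tilde\bH$ give
$\bK-\tilde\bH=T^{-1}\bLambda\bV'\hat\bF\hat\bLambda^{-1}=T^{-1}\bN^{1/2}\bU'\hat\bF\hat\bLambda^{-1}$.
By Lemma \ref{l1} and Assumption \ref{a2}(iii)--(iv), $\bU'\hat\bF=\bU'\bV\bK+O_p(\sqrt T)$. Therefore
\begin{align*}
\sqrt T(\bK-\tilde\bH)
&=\frac{\sqrt TN^{\alpha_1/2}}{n^{3/2}}\cdot\frac{\bN^{1/2}}{N^{\alpha_1/2}}\cdot\frac{\bU'\bU}{T}\cdot\sqrt n\,\bN^{1/2}\bLambda^{-1}\cdot\bK\cdot n\hat\bLambda^{-1}+O_p\Big(\frac{N^{\alpha_1/2}}{n}\Big)\\
&\CP c_1\cdot\bJ_1\cdot\bGamma\cdot\bD^{-1}\bJ_r\cdot\bI_r\cdot\bD^{-1}\bJ_r=c_1\bG,
\end{align*}
where the remainder vanishes because $\alpha_1/2\le1/2<\alpha_r$. Apply Lemma \ref{l2} with $\bL=c_1\bG$. There $c_2\bar\bG=c_1\nu\bD^{-1}\bGamma\bD^{-1}$, since $c_2=\nu c_1$ and $\bJ_r=\bI_r$ when $\nu=1$.
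\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{crude} and Lemma \ref{l1}(iii), $\tilde\bH_q\CP\bI_r$. Premultiply $\hat\bF=\bF\bK+\bV\bK+o_p(1)$ by $T^{-1/2}\tilde\bH_q\hat\bF'$ and use \eqref{cross}. This gives $\sqrt T\tilde\bH_q=\sqrt T\bK+c_2\bar\bG+o_p(1)$. Apply Lemma \ref{l2} with $\bL=-c_2\bar\bG$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\bS=T^{-1}\bar\bF'\bar\bF$, so that $\sqrt T(\bS-\bI_r)\CP c_2\bar\bG$ by \eqref{V}. Lemma \ref{l1}(ii) sharpens \eqref{two} to $\bI_r=\bK'\bS\bK+o_p(T^{-1/2})$ and $\bLambda^{-1}\bK\hat\bLambda=\bS\bK+o_p(T^{-1/2})$. Since $\bK\CP\bI_r$,
\begin{align*}
\sqrt T(\bI_r-\bK'\bK)\CP c_2\bar\bG,\qquad
\sqrt T(\bLambda^{-1}\bK\hat\bLambda-\bK)\CP c_2\bar\bG .
\end{align*}
For $j\ne k$, the second limit reads $(\hat\lambda_k/\lambda_j-1)\sqrt TK_{jk}\CP c_2\bar G_{jk}$. As $\bar G_{jk}=0$ when $\alpha_j\ne\alpha_k$, this gives $\sqrt TK_{jk}\CP c_2C_{jk}$. The diagonal of the first limit then reduces to $\sqrt T(1-K_{kk}^2)\CP c_2\bar G_{kk}$, so $\sqrt T(K_{kk}-1)\CP c_2C_{kk}$. Thus $\sqrt T(\bK-\bI_r)\CP c_2\bC$.

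By Lemma \ref{l1}(ii) and \eqref{V}, $\tilde\bH_q^{-1}=T^{-1}\hat\bF'\bF=\bK'+o_p(T^{-1/2})$. Hence
\begin{align*}
\sqrt T(\bdelta_{\hat\bH_q}-\bdelta^0)=\binom{\sqrt T(\tilde\bH_q^{-1}-\bI_r)\bgamma^0}{\bzero}\CP c_2\bar\bh_{\bgamma^*},
\end{align*}
and adding the expansion from Theorem \ref{t2} completes the proof.
\end{proof}

\end{document}
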